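# The optimal order of matrix-free methods for nonlinear equations with outlying singular values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hao showed that an explicit gradient descent step converges quadratically when the Jacobian at the zero has equal singular values. This paper determines what remains possible when up to $p\ge1$ singular values differ from the rest. We work in Hilbert space, with a Lipschitz Jacobian that is bounded below at the zero. Each iteration may use one transposed Jacobian product and any prescribed number of function values and forward products. The optimal R-order of deterministic methods is then the root $\rho_p>1$ of $(\rho-1)(\rho^p+1)=2$. In particular, one outlier lowers the best possible order from $2$ to $\sqrt3$.

**Keywords:** Systems of nonlinear equations; Gradient descent method; Order of convergence; Lower bounds

## 1. Introduction

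Large nonlinear systems are often accessible only through function values and products with the Jacobian or its transpose. Hao [1] studied a gradient descent (GD) method that uses one operation of each kind per iteration; its stepsize also appears in [2]. Theorem 2 of [1] gives quadratic convergence when the nonzero singular values at the zero are all equal. This hypothesis is fragile: with one outlying singular value, GD is in general only linearly convergent, even on a linear system [3]. It is natural to ask whether a better method can restore quadratic convergence.

With $p$ outliers, an inexact Gauss–Newton method with $p+1$ conjugate gradient steps squares the error, by the arguments of [4,5]. Its order per transposed product is $2^{1/(p+1)}$. Broyden-like methods converge superlinearly in Hilbert space under compactness assumptions [6]. In a fixed dimension, reusing old information is known to improve efficiency, as in the secant method [7] and Brent's methods [8]. Oracle lower bounds are available for linear operator equations [9], second-order convex minimization [10] and Gauss–Newton methods with full linearizations [11], and the minimal Q-order of BFGS is determined in [12]. To our knowledge, the optimal order in the presence of outliers has not been determined for any $p\ge1$.

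In this paper we determine it for deterministic methods and Lipschitz Jacobians, in the dimension-free setting of Section 2. It is the unique root $\rho=\rho_p>1$ of
$$(\rho-1)(\rho^p+1)=2. \tag{1}$$
Theorem 1 shows that a subspace extension of GD attains this order. Theorem 2 constructs, for every deterministic method, a system on which it is no faster. Setting $p=0$ in (1) recovers Hao's order $2$, and $\rho_p-1\sim(\ln p)/p$ as $p\to\infty$.

**Table 1.** Order per transposed product.

| $p$ | 0 | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| $2^{1/(p+1)}$ | 2 | 1.414 | 1.260 | 1.189 | 1.122 | 1.065 |
| $\rho_p$ | 2 | 1.732 | 1.575 | 1.475 | 1.357 | 1.228 |

## 2. The problem setup and a subspace method

Let $F$ map an open subset of real $\ell^2$ into $\ell^2$, with $F(x^*)=0$. We write $F\in\mathcal F_p$ if $\nabla F$ is Lipschitz near $x^*$, the operator $J=\nabla F(x^*)$ is bounded below, and
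$$H:=J^TJ=\sigma^2I+K,\qquad \sigma>0,\quad \operatorname{rank}K\le p. \tag{2}$$

A *matrix-free method* starts at $x^0$ and may request values $F(x)$, forward products $\nabla F(x)v$ and adjoint products $\nabla F(x)^Tw$. Iteration $k=0,1,\dots$ makes one adjoint call and at most $N_k$ other calls, in any order, and outputs $x^{k+1}$. The finite budgets $N_k$ are arbitrary but fixed in advance. All arguments and outputs are arbitrary deterministic functions of the previous answers. The infinite dimension models the situation in which the Jacobian is too large to assemble.

The iterates have *R-order at least $\rho$* if they reach $x^*$, or if they converge to it and
$$\liminf_{k\to\infty}\big(-\ln\|x^k-x^*\|\big)^{1/k}\ge\rho .$$

### 2.1. Which vector should enter the adjoint product?

GD applies the adjoint to the residual. For invertible $J$, we would prefer a vector in the kernel of $JJ^T-\sigma^2I$, because $J^T=\sigma^2J^{-1}$ there. Earlier products give approximate vectors in the range of this operator, and we make the new vector nearly orthogonal to them. This resembles the symmetric rank-one update [13], with each condition weighted by its accuracy. We combine it with subspace Gauss–Newton steps, as in [14].

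### 2.2. The iteration

Put $V_0=\{0\}$, $A_k=\nabla F(x^k)$ and $\varepsilon_k=\|F(x^k)\|$. Let $\sigma_k$ be the median singular value of $A_k$ restricted to a fixed subspace of dimension $2p+1$. By (2), the corresponding median for $J$ is $\sigma$, so $|\sigma_k-\sigma|\le\|A_k-J\|$. Unless $\varepsilon_k=0$, iteration $k$ proceeds as follows.

1. If $k\in\{0,1,4,9,\dots\}$, set $w_k=F(x^k)/\varepsilon_k$. Otherwise let $w_k$ minimize
$$\|w\|^2+\sum_{j<k}\frac{\langle y_j,w\rangle^2}{\eta_j^2}\quad\text{over } w\in F(x^k)/\varepsilon_k+A_kV_k. \tag{3}$$
2. Compute $q_k=A_k^Tw_k$ and set
$$V_{k+1}=V_k+\mathbb Rq_k,\qquad y_k=A_kq_k-\sigma_k^2w_k,\qquad \eta_k=(k+1)(1+\|w_k\|)\varepsilon_k .$$
3. Starting at $x^k$, take $k+1$ steps $x\mapsto x-\arg\min_{v\in V_{k+1}}\|F(x)-\nabla F(x)v\|$. Let $x^{k+1}$ have the smallest residual among these points and $x^k$.

This uses one adjoint call and $O(k^2+p)$ other calls. Near $x^*$, iteration $0$ is exactly Hao's step.

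## 3. Convergence analysis

We begin with a lemma on sequences, which will be applied to logarithms of errors. Throughout, $\rho=\rho_p$.

**Lemma 1.** *Let $1=\alpha_0\le\dots\le\alpha_N$. Put $b_j=\alpha_{j+1}-\alpha_j$ and $I_j=[b_j,2\alpha_j-b_j]$, which is empty if $b_j>\alpha_j$. Suppose that one of the following holds:*

*(a) $p=1$ and $b_j\ge\min(\alpha_j,\ell_j)$ for all $j<N$, where $\ell_j=\sum_{i<j}|I_i|$;*

*(b) $p\ge2$ and $\sum_{j<N}|I_j\cap[0,t]|\le pt$ for all $t\ge0$.*

*Then $\alpha_N\ge c_p\rho^N$, where $c_p>0$ depends only on $p$.*

**Proof.** (a) Let $Q(\alpha,\ell)=2\alpha^2+4\alpha\ell-\ell^2$. Then
$$Q(\alpha+\ell,2\alpha-\ell)=3Q(\alpha,\ell),\qquad Q(2\alpha,\ell)=3Q(\alpha,\ell)+2(\alpha-\ell)^2 .$$
The function $b\mapsto Q(\alpha+b,\ell+2(\alpha-b)_+)$ is concave for $b\le\alpha$ and increasing for $b\ge\alpha$. It is therefore at least $3Q(\alpha,\ell)$ whenever $b\ge\min(\alpha,\ell)$. Thus $6\alpha_N^2\ge Q(\alpha_N,\ell_N)\ge2\cdot3^N$.

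(b) For $r=e^x\in(1,2]$, put $h(x)=\ln\frac{3-r}{r-1}$. Since $h''=r[(r-1)^{-2}-3(3-r)^{-2}]$, the function $h$ is convex for $r\le\sqrt3$ and concave afterwards. By (1), its tangent at $\ln\rho$ is
$$T(x)=p\ln\rho-s(x-\ln\rho),\qquad s>0 .$$
The value of a tangent at $\ln2$ increases with the point of tangency in the convex range. For tangency at $r=8/5$, this value is $\ln\frac73-\frac{80}{21}\ln\frac54<0$. Since $\rho\le\rho_2<8/5$, we get $T(\ln2)<0=h(\ln2)$. Convexity on the first range and concavity on the second now give $h\ge T$ on $(0,\ln2]$.

Let $t_0=e^{-T(0)}$, $\phi(t)=1/\max(t,t_0)$ and $r_j=\alpha_{j+1}/\alpha_j$. Then $\int_{I_j}\phi\ge T(\ln r_j)$ in each of three cases:

- If $r_j\ge2$, the right side is negative.
- If $r_j<2$ and $b_j\ge t_0$, the integral equals $h(\ln r_j)$.
- If $b_j<t_0$, then $I_j\supset[t_0,1]$ and the integral is at least $T(0)$.

On $[0,2\alpha_N]$, the nonincreasing function $\phi$ is a positive mixture of indicators of intervals $[0,t]$. Hence the hypothesis gives
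$$N(p+s)\ln\rho-s\ln\alpha_N\le\sum_{j<N}\int_{I_j}\phi\le p\int_0^{2\alpha_N}\phi=p\ln\alpha_N+p\ln(2e/t_0),$$
which proves the claim. □

**Theorem 1.** *Let $p\ge1$ and $F\in\mathcal F_p$. If $x^0$ is sufficiently close to $x^*$, the method of Section 2.2 converges to $x^*$ with R-order at least $\rho_p$.*

**Proof.** Assume that the method does not terminate. The positive constants $c,C$ are independent of $j,k$. From Step 2 on, they may depend on the run.

*Step 1: convergence.* Near $x^*$, the Jacobian is uniformly bounded below and $\|F(x)\|$ is comparable to $\|x-x^*\|$. Let $d_k=\operatorname{dist}(x^*,x^0+V_k)$. Since
$$F(x)-\nabla F(x)v=\nabla F(x)(x-v-x^*)+O(\|x-x^*\|^2),$$
each inner step $x\mapsto x^+$ satisfies $\|x^+-x^*\|\le C\max(d_{k+1},\|x-x^*\|^2)$. By induction all points stay near $x^*$, and for some $C_0$,
$$\varepsilon_{k+1}\le C_0\max\big(d_{k+1},(C_0\varepsilon_k)^{2^{k+1}}\big). \tag{4}$$
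The sequence $\varepsilon_k$ is nonincreasing. When $k$ is a square, $V_{k+1}$ contains $A_k^TF(x^k)$, whose norm is at least $c\varepsilon_k$. The first inner step then reduces the residual by a fixed factor. Therefore
$$a_k:=\ln(1/\varepsilon_k)\ge c\sqrt k. \tag{5}$$

*Step 2: the selected vectors.* Let $\mathcal V$ be the closure of $\bigcup V_k$. It contains $x^0-x^*$ and every $q_k$. Restricting $F$ to $x^0+\mathcal V$, while keeping the numbers $\sigma_k$, changes neither the run nor the form of (2). We may therefore assume that $\bigcup V_k$ is dense in the domain.

Write $w_j=F(x^j)/\varepsilon_j+A_jv_j$ with $v_j\in V_j$, and put
$$z_j=(x^j-x^*)/\varepsilon_j+v_j,\qquad m_j=Kz_j,\qquad \theta_j=\eta_j/(j+1).$$
Since $w_j=A_jz_j+O(\varepsilon_j)$, we have $\|z_j\|\le C(1+\|w_j\|)$ and
$$w_j=Jz_j+O(\theta_j),\qquad q_j=\sigma^2z_j+m_j+O(\theta_j),\qquad y_j=Jm_j+O(\theta_j). \tag{6}$$

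Let $\mathcal U$ be the range of $K$. By density, $KV_{k_0}=\mathcal U$ for some $k_0$. For a nonsquare $k\ge k_0$, there is thus a vector $z\in(x^k-x^*)/\varepsilon_k+V_{k_0}$ with $Kz=0$ and $\|z\|\le C$. The corresponding candidate in (3) is $w=Jz+O(\varepsilon_k)$. Because $H$ and $K$ commute, $\langle Jm_j,Jz\rangle=0$, so $|\langle y_j,w\rangle|\le C\theta_j$ for $j<k$. As $\sum_j\theta_j^2/\eta_j^2<\infty$, the minimum in (3) is at most $C$. In particular, $\|w_k\|$ and $\|z_k\|$ are bounded.

On $\mathcal U$ define
$$P_k=I+\sum_{j<k}\frac{m_jm_j^T}{\eta_j^2},\qquad \beta_k^2=m_k^TP_k^{-1}m_k,\qquad B=KH^{-1}|_{\mathcal U}.$$
The operator $B$ is symmetric. Let $n_k$ be the orthogonal projection of $Hz_k$ onto $\mathcal U$. By (6), $\langle y_j,w_k\rangle=\langle m_j,n_k\rangle+O(\theta_j)$ for $j<k$. The bound on (3) therefore gives
$$m_k=Bn_k,\qquad n_k^TP_kn_k\le C. \tag{7}$$

*Step 3: progress in one iteration.* Call $k$ *regular* if it is not a square and $\varepsilon_k\le C_0d_k$. Let $k$ be large and regular, and put $Z_k=V_k+\mathbb R(x^0-x^*)$. This space contains $z_j$ for $j\le k$ and $q_j$ for $j<k$.

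If $\xi\perp Z_k$ is a unit vector, (6) gives $|\langle\xi,m_j\rangle|\le C\theta_j$ for $j<k$. Its projection $u$ onto $\mathcal U$ thus satisfies $u^TP_ku\le C$, whence $|\langle\xi,m_k\rangle|\le C\beta_k$. So the component of $q_k$ orthogonal to $Z_k$ has norm at most $C(\beta_k+\varepsilon_k)$.

Let $\hat e_k\in Z_k$ be the unit vector orthogonal to $V_k$ with $\langle x^k-x^*,\hat e_k\rangle=d_k$. Density and finite rank imply $K\hat e_k\to0$. Consequently
$$\langle q_k,\hat e_k\rangle=\sigma^2d_k/\varepsilon_k+\langle z_k,K\hat e_k\rangle+O(\varepsilon_k)\ge c .$$
It follows that $d_{k+1}=d_k\operatorname{dist}(\hat e_k,V_{k+1})\le Cd_k(\beta_k+\varepsilon_k)$. By (4),
$$s_k:=\varepsilon_{k+1}/\varepsilon_k\le C(\beta_k+\eta_k). \tag{8}$$

*Step 4: a determinant bound.* We use a complex-shifted form of a determinant argument from recursive least squares [15]. For $0<\tau\le1$, let
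$$\Psi_k=|\det(P_k+\mathrm iB/\tau)|/\det P_k .$$
The eigenvalues $\lambda_l$ of $P_k^{-1/2}BP_k^{-1/2}$ are real and bounded, so $1\le\Psi_k\le(C/\tau)^p$. The rank-one determinant formula gives
$$\frac{\Psi_k}{\Psi_{k+1}}=\frac{\eta_k^2+\beta_k^2}{|\eta_k^2+g|},\qquad g=m_k^T(P_k+\mathrm iB/\tau)^{-1}m_k .$$
Let $\nu_l$ be the coordinates of $P_k^{1/2}n_k$ in a corresponding orthonormal eigenbasis. By (7),
$$\sum_l\nu_l^2\le C,\qquad \beta_k^2=\sum_l\lambda_l^2\nu_l^2,\qquad g=\sum_l\frac{\lambda_l^2\nu_l^2}{1+\mathrm i\lambda_l/\tau}.$$
Thus $|g|\le\beta_k^2$, and by Cauchy–Schwarz, $|g|\le\tau\sum_l|\lambda_l|\nu_l^2\le C\tau\beta_k$. Together with (8), this shows that for large regular $k$,
$$\frac{\Psi_k}{\Psi_{k+1}}\ge\max\Big\{1,\ c\min\Big(\frac{s_k^2}{\eta_k^2},\frac{s_k}{\tau}\Big)\Big\}. \tag{9}$$
If $\dim\mathcal U=1$, then $P_k\ge1$ is a scalar and (7) gives $\beta_k\le C/P_k$. In this case we also have
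$$s_k\le C(\eta_k+1/P_k),\qquad P_{k+1}/P_k=1+\beta_k^2/\eta_k^2\ge\max(1,cs_k^2/\eta_k^2). \tag{10}$$

*Step 5: the order.* Fix $N$. We claim that
$$a_{k+N}\ge\tfrac12c_p\rho^Na_{k-1} \tag{11}$$
for all large $k$ such that $[k,k+N]$ contains no square. Suppose that this fails along a sequence of such $k$. The ratios $a_{k+N}/a_{k-1}$ are then bounded, so (4) forces $k,\dots,k+N$ to be regular eventually.

Pass to a subsequence on which $a_{k+j}/a_k\to\alpha_j$ for $0\le j\le N$. By (5) and Step 2,
$$a_k^{-1}\ln(1/\eta_{k+j})\to\alpha_j,\qquad a_k^{-1}\ln(1/s_{k+j})\to b_j:=\alpha_{j+1}-\alpha_j\qquad(j<N).$$
For $t\ge0$, take $\tau=e^{-ta_k}$ and multiply (9) over $k,\dots,k+N-1$. Taking logarithms and dividing by $a_k$, we obtain in the limit
$$\sum_{j<N}\big(\min(2\alpha_j-2b_j,\ t-b_j)\big)_+\le pt .$$
For $p\ge2$ this is hypothesis (b) of Lemma 1. For $p=1$, the same limit in (10) gives hypothesis (a); if $\mathcal U=\{0\}$, it follows directly from (8). Hence $\alpha_N\ge c_p\rho^N$, a contradiction.

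Finally, divide $[0,k]$ into blocks of length $N+1$. Inequality (11) applies to all but $O(\sqrt k)$ blocks, and $a_k$ is nondecreasing. Therefore $\liminf a_k^{1/k}\ge(c_p\rho^N/2)^{1/(N+1)}$. Letting $N\to\infty$ completes the proof. □

## 4. A worst-case example

We now show that the order in Theorem 1 cannot be improved.

**Theorem 2.** *Let $p\ge1$. There are an absolute constant $L$ and a constant $c=c(p)>0$ with the following property. For every matrix-free method starting at $x^0=0$ and every $\varepsilon\in(0,1]$, there is $F\in\mathcal F_p$, defined on all of $\ell^2$, such that:*

- *$\nabla F$ is $L$-Lipschitz and $\|x^*\|\le2\varepsilon$;*
- *$J$ is invertible, $\sigma=1$ and $\frac34I\preceq J^TJ\preceq I$;*
- *the outputs satisfy*
$$\|x^k-x^*\|\ge(c\varepsilon)^{\rho_p^{\,k}}\qquad\text{for all }k\ge0 .$$

The proof occupies the next three subsections, whose notation is independent of Section 3. We build $J$ column by column, so that each adjoint query is almost orthogonal to all later columns. The nonlinearity then makes this orthogonality exact at the query point.

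### 4.1. A sequence of ellipsoids

Let $Y=\mathbb Rf_0\oplus\mathbb R^p$, where $f_0$ is a unit vector. We construct centered ellipsoids $E_k\subset Y$ with semi-axes $2=\mu_0\ge\mu_1\ge\dots\ge\mu_p>0$, where $\mu_1\le1/4$. The ellipsoid $E_0$ has semi-axis $2$ along $f_0$ and semi-axes $1/4$ in $\mathbb R^p$. Put $\delta_0=\varepsilon$.

Given $E_k=\{y:y^TMy\le1\}$ and an arbitrary $\omega_k\in Y$ with $\|\omega_k\|\le1$, let
$$E_k^\flat=\{y:y^TMy+\langle\omega_k,y\rangle^2/\delta_k^2\le1\}.$$
Let $g$ be a unit vector along the longest axis of $E_k$. The plane of the two longest axes contains a vector $y\in E_k$ with $y\perp\omega_k$, $\|y\|=\mu_1$ and $\langle y,g\rangle\ge0$. Set
$$v_k=\frac{g+y/2}{\|g+y/2\|}.$$
The numerator is the midpoint of $2g$ and $y$, and its norm lies in $[1,3/2]$. Hence
$$v_k\in E_k,\qquad y\in E_k^\flat,\qquad \langle y,v_k\rangle\ge\mu_1^2/3 .$$
Moreover, $g$ is within $\mu_1/2$ of $\mathbb Rv_k$, so all of $E_k$ is within $2\mu_1$ of this line.

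For $\beta_k\in(0,1]$, define
$$T_k=I-(1-\beta_k)v_kv_k^T,\qquad E_{k+1}=\tfrac1{16}T_k^{-1}E_k^\flat,\qquad \delta_{k+1}=\beta_k\delta_k .$$
The longest semi-axis of $E_{k+1}$ is continuous in $\beta_k$ and lies between $\mu_1^2/(48\beta_k)$ and $1/(8\beta_k)$. Choose $\beta_k$ so that it equals $2$. Then
$$\mu_1^2/96\le\beta_k\le1/16. \tag{12}$$
Since $T_k^{-1}$ preserves distance to $\mathbb Rv_k$, the ellipsoid $E_{k+1}$ lies within $\mu_1/8$ of that line. By induction,
$$\mu_1(E_k)\le8^{-k}/4,\qquad \operatorname{dist}(v_{k+1},\mathbb Rv_k)\le8^{-k-1}/4. \tag{13}$$

**Lemma 2.** *For every choice of the vectors $\omega_k$, we have $\delta_k\ge(c\varepsilon)^{\rho^k}$ with $c=c(p)>0$.*

**Proof.** Put $a=\ln(1/\delta_k)$, $b=\ln(1/\beta_k)$ and $\lambda_i=2\ln(1/\mu_i)\ge0$ for $1\le i\le p$. Primes denote the next step, and $C$ depends only on $p$.

The semi-axes of $E_k^\flat$ interlace those of $E_k$, and $T_k^{-1}$ does not decrease any semi-axis. Also, $\operatorname{vol}E_k^\flat\ge(\delta_k/\sqrt5)\operatorname{vol}E_k$ and $\det T_k=\beta_k$. With (12), these facts give
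$$a'=a+b,\qquad b\le\lambda_1+C,\qquad \lambda_i'\le\lambda_{i+1}+C\ \ (i<p),\qquad \sum_i\lambda_i'\le\sum_i\lambda_i+2a-2b+C .$$
Let $\Phi=(\rho^p+1)a+\sum_i\rho^{p-i}\lambda_i$. Then
$$\begin{aligned}
\Phi'&\le(\rho^p+1)(a+b)+\sum_{i<p}(\rho^{p-i}-1)\lambda_{i+1}+\sum_i\lambda_i+2a-2b+C\\
&\le(\rho^p+3)a+\sum_i\rho^{p-i+1}\lambda_i+C=\rho\Phi+C,
\end{aligned}$$
where the last equality is (1). Iterating gives $\ln(1/\delta_k)\le\rho^k(\ln(1/\varepsilon)+C)$. □

### 4.2. The Jacobian at the zero

Let $(e_k)_{k\ge0}$ and $(f_k)_{k\ge0}$ be orthonormal sequences with closed spans $X$ and $W$. Put $X_k=\operatorname{span}(e_0,\dots,e_{k-1})$ and $W_k=\operatorname{span}(f_0,\dots,f_k)$. We use successive plane rotations, as in the Schur parametrization of unitary Hessenberg matrices [16].

We maintain an isometry $S_k:Y\to W_k\oplus\mathbb R^p$, starting from the identity. Given a unit vector $w_k\in W_k$, perform the step of Section 4.1 with $\omega_k=S_k^Tw_k$. With $\gamma_k=(1-\beta_k^2)^{1/2}$, set
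$$\tilde c_k=\gamma_kS_kv_k+\beta_kf_{k+1},\qquad S_{k+1}y=S_kT_ky-\gamma_k\langle y,v_k\rangle f_{k+1}.$$
Then $S_{k+1}$ is an isometry whose range is orthogonal to $\tilde c_0,\dots,\tilde c_k$, and these vectors are orthonormal.

Write $\tilde c_k=(c_k,u_k)\in W_{k+1}\oplus\mathbb R^p$ and define $Je_k=c_k$. The matrix of $I-J^TJ$ is $(\langle u_j,u_l\rangle)_{j,l}$, which is positive semidefinite of rank at most $p$.

For $w\in W_k\oplus\mathbb R^p$ and $l\ge k$, the definitions give
$$S_l^Tw=T_{l-1}\cdots T_kS_k^Tw,\qquad \langle w,\tilde c_l\rangle=\gamma_l\langle S_l^Tw,v_l\rangle. \tag{14}$$
For $l>k$ we have $T_k\cdots T_{l-1}v_l\in16^{k-l}E_k^\flat$. Therefore
$$|\langle w_k,c_l\rangle|\le16^{k-l}\delta_k\qquad(l>k). \tag{15}$$

For a unit vector $u\in\mathbb R^p$, put $\pi_k=|\langle S_k^Tu,v_k\rangle|$. By (12)–(14), $\pi_0\le1/4$ and $\pi_{k+1}\le\pi_k/16+8^{-k-1}/4$. Thus $\pi_k\le4^{-k-1}$, and so $\|u_k\|\le4^{-k-1}$. The trace of $I-J^TJ$ is therefore less than $1/4$. Hence $\frac34I\preceq J^TJ\preceq I$, and the Gram determinant of $c_0,\dots,c_{k-1}$ lies in $[3/4,1]$.

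The matrix with columns $\varepsilon f_0,c_0,\dots,c_{k-1}$ is triangular with determinant $\delta_k$. Dividing by the volume spanned by its last $k$ columns gives
$$\delta_k\le\operatorname{dist}(\varepsilon f_0,JX_k)\le\tfrac2{\sqrt3}\delta_k .$$
Since $\delta_k\to0$, the closed range of $J$ contains $f_0$. Since every $\beta_k$ is positive, it then contains every $f_k$. So $J:X\to W$ is invertible.

Let $x^*=\varepsilon J^{-1}f_0$, and let $\bar x_k$ minimize $\|Jx-\varepsilon f_0\|$ over $X_k$. Then
$$\operatorname{dist}(x^*,X_k)\ge\delta_k,\qquad \|\bar x_k-x^*\|\le\tfrac43\delta_k. \tag{16}$$
In particular, $\|x^*\|\le2\varepsilon$. Note that $\bar x_k$ depends only on the first $k$ columns of $J$.

### 4.3. The nonlinear system

**Proof of Theorem 2.** We choose the vectors $e_k,f_k,w_k$ while the method runs, following the resisting-oracle technique of [9]. Stage $k$ begins when $k$ adjoint calls have been answered. At that time $c_0,\dots,c_{k-1}$ are fixed.

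*Arbitrary query directions.* We maintain finite-dimensional spaces $D\perp X_k$ and $D'\perp W_k$, with an isometry $R$ from $D$ onto $D'$. Whenever the method submits or outputs a domain vector outside $D\oplus X_k$, we add its orthogonal component to $D$. We extend $R$ by mapping that direction to one orthogonal to $D'\oplus W_k$. Submitted range vectors are treated symmetrically. At stage $k$ we also treat the $k$th coordinate vector of $\ell^2$ in this way, on both sides. The new vectors $e_k$ and $f_{k+1}$ are chosen orthogonal to all directions used so far.

In the limit, the domain is $\overline D\oplus X$ and the range is $\overline{D'}\oplus W$. Extending $J$ by $R$ preserves all its properties.

*Definition of $F$.* Let $\Pi_i=I-w_iw_i^T$. Define $J_j$ to agree with $J$ on $\overline D\oplus X_{j+1}$, and set
$$J_je_l=\Pi_j\cdots\Pi_{l-1}c_l\qquad(l>j).$$
By telescoping, (12) and (15),
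$$\|(J_j-J)e_l\|\le\sum_{i=j}^{l-1}|\langle w_i,c_l\rangle|\le(l-j)16^{j-l}\delta_j ,$$
so $\|J_j-J\|\le\delta_j$. Fix a smooth function $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$. Put
$$\chi_j(x)=\chi\big(\|x-\bar x_{j+1}\|/\delta_j\big),\qquad F(x)=J_0x-\varepsilon f_0+\sum_{j\ge0}\chi_j(x)(J_{j+1}-J_j)x. \tag{17}$$

The operator $J_{j+1}-J_j$ annihilates $\bar x_{j+1}$ and has norm at most $2\delta_j$. Thus the $j$th summand and its first two derivatives are $O(\delta_j^2)$, $O(\delta_j)$ and $O(1)$ respectively, with absolute constants.

By (12) and (16), $\|\bar x_{j+1}-x^*\|\le\delta_j/12$. So $\chi_j=1$ when $\|x-x^*\|\le\delta_j/6$, and $\chi_j=0$ when $\|x-x^*\|\ge7\delta_j/12$. The second derivative of the summand is supported in the shell between these radii, and the shells are disjoint. Hence the series converges in $C^1$, and $\nabla F$ is Lipschitz with an absolute constant $L$. At $x^*$ the series telescopes, giving $F(x^*)=0$ and $\nabla F(x^*)=J$.

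*Answering the calls.* It remains to choose $w_k$ so that no answer depends on later choices. A query point $x$ at stage $k$ lies in $D\oplus X_k$, so $\|x-x^*\|\ge\delta_k$ by (16). All $\chi_j$ with $j\ge k$ therefore vanish near $x$, whatever the later choices are. In that neighborhood,
$$F(z)=\sum_{j=0}^k\varphi_j(z)J_jz-\varepsilon f_0 ,$$
where $\varphi_j=\chi_{j-1}-\chi_j$ for $j<k$, $\varphi_k=\chi_{k-1}$ and $\chi_{-1}=1$. These functions are already fixed, and their gradients at $x$ lie in $D\oplus X_k$. The restrictions of $J_0,\dots,J_k$ to $D\oplus X_k$ are also fixed. This determines all function values and forward products at stage $k$.

Now consider the adjoint call $\nabla F(x)^Tw$, where $w\in D'\oplus W_k$. Its component in $D\oplus X_k$ is determined by the same data, and its components along future directions of $D$ vanish. Let $w'$ be the projection of $w$ onto $W_k$, and put
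$$\tilde w=\sum_{j=0}^k\varphi_j(x)\Pi_{k-1}\cdots\Pi_jw'\in W_k ,$$
where the product is the identity for $j=k$. For $l\ge k$,
$$\langle\nabla F(x)^Tw,e_l\rangle=\langle\tilde w,J_ke_l\rangle .$$
Choose the unit vector $w_k\in W_k$ so that $\tilde w\in\mathbb Rw_k$, and construct $c_k$ as in Section 4.2. The component along $e_k$ is $\langle\tilde w,c_k\rangle$. All components with $l>k$ vanish, because $J_ke_l$ lies in the range of $\Pi_k$. The answer is thus determined, and stage $k+1$ begins.

Each stage ends because the budgets are finite, and all answers agree with the final system (17). The output $x^k$ is produced at stage $k$, so $\|x^k-x^*\|\ge\delta_k$. Lemma 2 completes the proof. □

**Remark.**

- The example satisfies $\|\nabla F(x)-J\|=O(\varepsilon)$ everywhere. For small $\varepsilon$, it is globally well conditioned and $x^*$ is its only zero.
- The lower bound also applies to any fixed number $m$ of iterations in $\mathbb R^n$, provided that $n$ is large enough in terms of $m$ and the budgets. End the construction with $\tilde c_m=S_mv_m$, where $v_m$ is any unit vector in $E_m$, and extend $R$ over the remaining directions. Then (17) is a finite sum and defines a smooth square system with the same $L$ and $c$.
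- A gradient of $\frac12\|F\|^2$ costs one value and one adjoint product. Theorem 2 therefore bounds the order per gradient of every deterministic first-order method for this objective, including conjugate gradient and quasi-Newton methods with prescribed line-search budgets.

## 5. Conclusions

The quadratic convergence found in [1] does not survive even one outlying singular value, for any deterministic matrix-free method in the setting of Section 2. With $p$ outliers, the optimal order per adjoint product is exactly the root of $(\rho-1)(\rho^p+1)=2$.

The method that attains this order stores its history and uses more forward products than GD, and its guarantee is asymptotic. The optimal order with only one forward product per iteration is at most $\rho_p$, but we have not determined it. Randomized methods, uniform bounds on higher derivatives and the nonisolated zeros considered in [1] also remain open.
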